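\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Vc}{\overline{\mathbb{V}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ulim}{\lim\nolimits_{\mathcal U}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{\sc Dictatorial Domains and Roberts' Theorem for Unanimous Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A domain of strict preferences over a finite set of three or more alternatives generates a quasi-linear type space, made up of all valuations that represent one of its preferences. Suppose that each alternative is the peak of some preference. We show that the domain is dictatorial, in the sense of the Gibbard--Satterthwaite Theorem, if and only if every unanimous rule that is implementable with transfers on this type space maximizes a weighted sum of valuations, as in Roberts' Theorem. The equivalence fails if unanimity is weakened to ontoness. We then turn to weakly path-connected domains, which include the single-peaked, semi-hybrid and separable domains, and to responsive rules, which give an agent her peak when all others are nearly indifferent. On these domains every responsive, implementable rule maximizes a weighted sum, with exactly one exception: with two agents and preferences that are single-peaked on a line, the weights may depend on whose peak lies to the left.
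\end{abstract}

\section{Introduction}

Dominant-strategy mechanism design has two benchmark theorems for unrestricted preferences over three or more alternatives. Without money, a unanimous and strategy-proof rule is a dictatorship \citep{G1973,S1975}. With money and quasi-linear utility, an onto and implementable allocation function maximizes an affine function of the agents' valuations \citep{R1979}. If it is unanimous, the additive constants disappear and it is \emph{weighted utilitarian}.

Each theorem raises the question of which restrictions on preferences overturn it, and the two questions have been pursued separately. Without money, much is known. Very sparse domains can be dictatorial \citep{ACS2003,S2010}, and \citet{CZ2023} classify all non-dictatorial domains within a class that they call unidimensional. They close by asking whether their approach can be carried over to models with monetary compensation. With money, the established extensions of Roberts' Theorem rely on a rich supply of rankings, on independence axioms, or on the structure of a particular allocation problem.\footnote{Section \ref{sec:literature} discusses this work.}

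This paper shows that, for unanimous rules and for restrictions on rankings that allow every alternative to be a peak, the two questions have the same answer. It also determines what transfers can achieve on the familiar non-dictatorial domains, provided that the rule must take account of the size of the agents' stakes.

\subsection{Type spaces}

We consider a planner who knows something about how agents rank the alternatives, but nothing about how much they would pay to move up their rankings. Her information is a domain $\D$ of linear orders. The type space $\V$ consists of all valuations that represent an order in $\D$.

For example, let a facility be built at one of $m$ sites on a ring road. Each agent starts at one site and ranks the sites in the order in which she passes them, driving either clockwise or counterclockwise. This domain contains only $2m$ of the $m!$ orders, and two sites can occupy the top two positions only if they are neighbors. It is nevertheless dictatorial \citep{S2010}. Our first theorem implies that, with transfers, every unanimous and implementable rule on it is weighted utilitarian.

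If the road is a line and preferences are single-peaked, the conclusion fails, since the median rule needs no transfers at all. But the median rule lets agents who are almost indifferent overrule one who cares a great deal. Our second theorem shows that if this is ruled out and there are at least three agents, only weighted utilitarian rules remain.

\subsection{An outline of the results}

Theorem \ref{thm:main} states that a minimally rich domain $\D$ is dictatorial if and only if every unanimous, implementable rule on $\V$ is weighted utilitarian. No connectedness or diversity condition is imposed. One direction is easy, because a non-dictatorial voting rule remains available when transfers are allowed. The other direction says that transfers open no further escape: any departure from weighted utilitarianism, however it uses cardinal information, implies that some non-dictatorial voting rule exists. Every dictatorship theorem for a minimally rich domain therefore yields a Roberts-type theorem for unanimous rules.

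The proof uses no characterization of dictatorial domains. It extracts voting rules from a given mechanism in two ways. The first is to let an agent's stakes tend to zero or to infinity. The second is to compare, across pairs of alternatives, the exchange rates at which the mechanism trades off the agents' valuations. Since all the voting rules obtained must be dictatorships, there is a single system of exchange rates.

Theorem \ref{thm:connected} treats weakly path-connected domains, whether dictatorial or not. It characterizes the implementable rules that are \emph{responsive}, meaning that an agent obtains her peak when all others are sufficiently close to indifferent. These rules are weighted utilitarian, apart from a two-agent family that exists exactly when the domain is single-peaked on a line. Together the two theorems divide the weakly path-connected domains into three classes (Corollary \ref{cor:taxonomy}).

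Section \ref{sec:prelim} recalls the voting model and Section \ref{sec:types} adds transfers. Section \ref{sec:results} states the results, and Section \ref{sec:final} relates them to earlier work. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

There is a finite set $A$ of $m\geq 3$ alternatives and a set $N=\{1,\dots,n\}$ of $n\geq 2$ agents. A \textbf{domain} $\D$ is a set of linear orders on $A$, common to all agents. The best alternative of an order is its \textbf{peak}, and $\D^a$ is the set of orders in $\D$ with peak $a$. The domain is \textbf{minimally rich} if every $\D^a$ is nonempty. We write $(a\,b\cdots)$ for an order that ranks $a$ first and $b$ second.

\subsection{Social choice functions}

A \textbf{voting rule} is a map $h:\D^n\to A$ that selects $a$ whenever all orders have peak $a$. It is \textbf{strategy-proof} if no agent can ever obtain an alternative that she strictly prefers by changing her own report. It is a \textbf{dictatorship} if it always selects the peak of one fixed agent. A domain is \textbf{dictatorial} if, for all $n\geq 2$, every strategy-proof voting rule on it is a dictatorship.

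\subsection{Graphs}

Write $a\to x$, and call $x$ a \textbf{second} of $a$, if $\D$ contains an order $(a\,x\cdots)$. The domain has the \textbf{unique seconds property} if some alternative has exactly one second. The proofs of our two theorems use the following results from the literature on restricted domains, and no others.

\begin{fact}[\citealp{ACS2003}]\label{fact:ACS}
Let $\D$ be minimally rich.
\begin{itemize}
\item[\rm(i)] If every strategy-proof voting rule for two agents is a dictatorship, then $\D$ is dictatorial.
\item[\rm(ii)] If $\D$ has the unique seconds property, then it is not dictatorial.
\end{itemize}
\end{fact}

We follow the terminology of \citet{CZ2023}. Alternatives $a$ and $b$ are \textbf{weakly adjacent} if $a\to b$ and $b\to a$. The domain is \textbf{weakly path-connected} if the graph $G$ of weakly adjacent pairs is connected. This implies minimal richness. The domain is \textbf{single-peaked on a line} if there is a linear order $<$ on $A$ such that every order in $\D$ declines as one moves away from its peak in either direction.

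Some further notions are needed only for applications. Alternatives $a$ and $b$ are \textbf{adjacent} if $\D$ contains orders $(a\,b\cdots)$ and $(b\,a\cdots)$ that agree from the third position on. The domain is \textbf{path-connected} if the graph of adjacent pairs is connected. It satisfies \textbf{leaf symmetry} if each leaf of this graph that has several seconds is weakly adjacent to an alternative other than its neighbor. A \textbf{unidimensional} domain has both properties and contains two completely reversed orders.

\section{Type Spaces and Utilitarian Rules}\label{sec:types}

\subsection{Ordinal type spaces}

A \textbf{valuation} is a vector $u\in\R^A$. It \textbf{has peak} $a$ if $a$ is its only maximizer. Its \textbf{spread} is $\|u\|=\max u-\min u$. The type space generated by $\D$ is
\[
\V=\bigcup_{P\in\D}\big\{u\in\R^A: u(a)>u(b)\text{ whenever } a\mathrel{P}b\big\}.
\]
For a minimally rich domain, the closure of $\V$ has convex hull $\R^A$. It is therefore convex only when $\D$ contains every order.

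An \textbf{allocation function} is a map $F:\V^n\to A$. It is \textbf{unanimous} if $F(v)=a$ whenever every $v_i$ has peak $a$. A unanimous allocation function is called a \textbf{rule}. We say that $F$ is \textbf{implementable} if there are payments $\pi_i:\V^n\to\R$ such that
\[
v_i\big(F(v)\big)-\pi_i(v)\geq v_i\big(F(v_i',v_{-i})\big)-\pi_i(v_i',v_{-i})
\quad\text{for all } i,\ v,\ v_i'.
\]
A \textbf{price vector} is an element $p\in[0,\infty]^A$ with $\min p=0$. By the taxation principle, $F$ is implementable if and only if, for each $i$ and $v_{-i}$, there is a price vector $p$ with
\begin{equation}\label{eq:tax}
F(v_i,v_{-i})\in\argmax_{y\in A}\,[v_i(y)-p(y)]\quad\text{for all } v_i.
\end{equation}
Indeed, reports that lead to the same alternative must carry the same payment. One gives unattainable alternatives the price $\infty$ and subtracts a constant.

\begin{definition}
An allocation function $F$ is \textbf{responsive} if, for every agent $i$ and every valuation $v_i$ in the type space with peak $a$, there is $\varepsilon>0$ such that $F(v_i,v_{-i})=a$ whenever $\|v_j\|<\varepsilon$ for all $j\neq i$.
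\end{definition}

\subsection{Weighted utilitarian rules and two-sided rules}\label{sec:rules}

\begin{definition}
An allocation function $F$ is \textbf{weighted utilitarian} if there is $\lambda\in\R^n_+\setminus\{0\}$ such that $F(v)$ maximizes $\sum_i\lambda_iv_i$ at every profile $v$.
\end{definition}

Such a function is unanimous. If ties are broken by a fixed order, it is implemented by weighted Vickrey--Clarke--Groves payments. If all weights are positive, it is implementable and responsive however ties are broken.

\begin{definition}\label{def:twosided}
Let $n=2$ and let $\D$ be single-peaked on the line $<$. A rule $F$ is a \textbf{two-sided rule} if there are $\lambda,\mu\in\R^2_{++}$ with the following property. If $v_1$ has peak $a$ and $v_2$ has peak $c$, then $F(v)$ maximizes $\lambda_1v_1+\lambda_2v_2$ when $a<c$, and maximizes $\mu_1v_1+\mu_2v_2$ when $a>c$.
\end{definition}

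A two-sided rule is clearly responsive. To implement it, let $v_1$ have peak $a$ and offer agent 2 the prices
\begin{equation}\label{eq:twosided}
q(b)=
\begin{cases}
(\lambda_1/\lambda_2)\,[v_1(a)-v_1(b)] & \text{if } b\geq a,\\
(\mu_1/\mu_2)\,[v_1(a)-v_1(b)] & \text{if } b\leq a.
\end{cases}
\end{equation}
If her peak lies to the right of $a$, then both agents prefer $a$ to everything on its left. Hence $v_2-q$ and $\lambda_1v_1+\lambda_2v_2$ have the same maximizers. The opposite case is symmetric, and if her peak is $a$ she chooses $a$. Agent 1 is treated in the same way.

\section{Results}\label{sec:results}

\subsection{Dictatorial domains}

\begin{theorem}\label{thm:main}
Let $\D$ be a minimally rich domain. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $\D$ is dictatorial.
\item[\rm(ii)] For every $n\geq2$, every unanimous and implementable $F:\V^n\to A$ is weighted utilitarian.
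\item[\rm(iii)] For some $n\geq2$, every unanimous and implementable $F:\V^n\to A$ is weighted utilitarian.
\end{itemize}
\end{theorem}

Appendix \ref{app:main} contains the proof. It also shows that (i) implies (ii) when $\V$ is replaced by its closure. For the universal domain the closure is $\R^A$, and this is the unanimous case of Roberts' Theorem.

Theorem \ref{thm:main} can be combined with any known criterion for dictatorship. We mention three. A domain is \emph{linked} if its alternatives can be listed so that the first two are weakly adjacent and each later one is weakly adjacent to two earlier ones. Linked domains are dictatorial \citep{ACS2003}. The ring domain of the Introduction is dictatorial \citep{S2010}. A path-connected domain with leaf symmetry is dictatorial if and only if it lacks the unique seconds property \citep[Auxiliary Proposition]{CZ2023}.

\begin{corollary}
Every unanimous and implementable allocation function is weighted utilitarian on each linked domain and on the ring domain. On a path-connected domain with leaf symmetry, this holds if and only if every alternative has at least two seconds.
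\end{corollary}

\begin{remark}
By Fact \ref{fact:ACS}(ii), a minimally rich dictatorial domain has at least $2m$ orders. So $2m$ is exactly the smallest size of a minimally rich domain on which Roberts' Theorem holds for unanimous rules.
\end{remark}

Roberts assumes only that $F$ is onto. He concludes that it is an \emph{affine maximizer}: it maximizes $\sum_i\lambda_iv_i+\kappa$ for some $\lambda\in\R^n_+\setminus\{0\}$ and $\kappa\in\R^A$. That form of the theorem can fail on a dictatorial domain, so unanimity is needed for the equivalence.

\begin{example}\label{ex:onto}
Let $A=\{a,b,c,d\}$, and let $\D$ consist of all orders that have peak $a$ or rank $b$ above $a$. Let $n=2$, $\kappa(a)=0$, $\kappa(b)=1$ and $\kappa(c)=\kappa(d)=-1$. If both agents have peak $a$, choose $a$ when $\max_i[v_i(a)-v_i(b)]\geq1$, and $b$ otherwise. At all other profiles maximize $v_1+v_2+\kappa$. Appendix \ref{app:examples} shows that $\D$ is dictatorial, and that this function is onto and implementable but is not an affine maximizer. \hfill$\Box$
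\end{example}

\subsection{Weakly path-connected domains}

The single-peaked, semi-single-peaked, hybrid and semi-hybrid domains of \citet{CZ2023} are weakly path-connected. So are the separable and the multidimensional single-peaked domains.\footnote{The type space generated by the separable domain contains every valuation whose ranking is separable, including valuations that are not additive.} Many of these domains are non-dictatorial, and hence admit implementable rules that are not weighted utilitarian. With one exception, none of those rules is responsive.

\begin{theorem}\label{thm:connected}
Let $\D$ be weakly path-connected. An allocation function $F:\V^n\to A$ is responsive and implementable if and only if one of the following holds:
\begin{itemize}
\item[\rm(i)] $F$ is weighted utilitarian with strictly positive weights;
\item[\rm(ii)] $n=2$, $\D$ is single-peaked on a line, and $F$ is a two-sided rule on that line.
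\end{itemize}
\end{theorem}

Appendix \ref{app:connected} contains the proof. A common assumption in this literature is that each agent can obtain any alternative by valuing it highly enough. Even together with unanimity, it cannot replace responsiveness.

\begin{example}\label{ex:decisive}
Let $\D$ consist of the four single-peaked orders on $a<x<b$, and let $n=2$. Choose the common peak if there is one. Otherwise maximize $v_1+v_2$ after adding a bonus of $1$ to $x$. This rule is implementable with finite prices, and it is not a two-sided rule or a weighted utilitarian rule (see Appendix \ref{app:examples}). \hfill$\Box$
\end{example}

\subsection{A classification of domains with transfers}

\begin{corollary}\label{cor:taxonomy}
Each weakly path-connected domain $\D$ belongs to exactly one of three classes.
\begin{itemize}
\item[\rm(i)] $\D$ is dictatorial. Then every unanimous, implementable allocation function is weighted utilitarian.
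\item[\rm(ii)] $\D$ is neither dictatorial nor single-peaked on a line. Then for every $n$ there are unanimous, implementable allocation functions that are not weighted utilitarian, but none of them is responsive.
\item[\rm(iii)] $\D$ is single-peaked on a line. Then such functions exist for every $n$, and responsive ones exist if and only if $n=2$.
\end{itemize}
\end{corollary}

For unidimensional domains, the unique seconds property separates the first class from the other two, just as it does without money. The second dividing line is different. In the voting model, anonymous and tops-only rules single out the semi-single-peaked domains \citep{CZ2023}. With transfers, responsive rules single out full single-peakedness on a line.

\section{Literature Review and Final Remarks}\label{sec:final}

\subsection{A review of the literature}\label{sec:literature}

One line of work gives conditions under which a domain is dictatorial \citep{ACS2003,S2010,P2015,RS2019,CZ2023}. Theorem \ref{thm:main} transfers such results, for minimally rich domains, to the quasi-linear model. The corresponding transfer to lotteries is false: a dictatorial domain need not force random dictatorship \citep{CSZ2014}.

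A second line extends Roberts' Theorem to restricted type spaces. \citet{LMN2003} treat auction-like domains defined by fixed inequalities among values, under independence and decisiveness conditions. The closest results to ours are those of \citet{MS2012} and \citet{CMT2013}. The former show that neutral, implementable functions are weighted utilitarian when each agent's values range freely over an open interval, so that every ranking occurs. The latter work with flexible domains, in which pairs of alternatives can be elevated above the rest. These papers allow bounded values and infinite sets of alternatives respectively, which we do not. On the other hand, we impose no neutrality or independence axiom, most pairs of alternatives may never appear together at the top, and our condition is necessary as well as sufficient. To our knowledge, the equivalence with dictatorial domains has not been observed before.

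Type spaces generated by ordinal restrictions are studied by \citet{MPR2014}, who show that 2-cycle monotonicity characterizes implementability on single-peaked type spaces. Theorem \ref{thm:connected} gives the functional form of the responsive rules on such spaces.

Several tools below are borrowed. Lemma \ref{lem:favor} is a version of Roberts' positive association of differences. Obtaining weights from additivity and a separating hyperplane goes back to \citet{R1979}; see also \citet{LMN2009}. Price vectors and induction on the number of agents are used by \citet{DN2009}. The examples bend one boundary of an affine maximizer, in the spirit of the relaxed affine minimizers of \citet{CKK2020}. The new steps are the extraction of voting rules from a mechanism, and the derivation of linearity from very few rankings of a single triple.

\subsection{Final remarks}

Our results leave two questions open. One is to describe the non-responsive rules on non-dictatorial domains, which can combine voting on some comparisons with pricing on others. The other is to identify the ordinal domains on which every onto, implementable function is an affine maximizer. Example \ref{ex:onto} shows that being dictatorial is not sufficient for this.

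\appendix
\section*{Appendix}

\section{Prices and Limits}\label{app:prices}

Throughout the Appendix, $\D$ is minimally rich. It is convenient to work on the closure $\Vc$ of $\V$, which consists of the valuations that weakly decrease along some order in $\D$. Unanimity, implementability, responsiveness and weighted utilitarianism are defined on $\Vc^n$ by the same words, and \eqref{eq:tax} still applies.

Let $e_B\in\R^A$ be the indicator of $B\subseteq A$, and let $e_a=e_{\{a\}}$. A \textbf{spike} at $a$ is a valuation $te_a$ with $t\geq0$. By minimal richness, every spike lies in $\Vc$.

Suppose that one agent changes her report by $\Delta=v_i'-v_i$ and the outcome of an implementable function moves from $y$ to $y'$. Adding her two incentive constraints gives
\begin{equation}\label{eq:wmon}
\Delta(y')\geq\Delta(y).
\end{equation}
Say that the change \textbf{favors} a set $B$ if $\Delta(y)>\Delta(z)$ for all $y\in B$ and $z\notin B$. Applying \eqref{eq:wmon} to one agent at a time gives the first lemma.

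\begin{lemma}\label{lem:favor}
Let $F$ be implementable and $F(v)\in B$. If some agents make changes that favor $B$, the outcome remains in $B$.
\end{lemma}

We use this lemma without further reference. Note that replacing $v_i$ by $te_y$ favors $\{y\}$ whenever $t>v_i(y)-\min v_i$.

\begin{lemma}\label{lem:price}
Let $F$ be implementable on $\Vc^n$, and let $p$ be a price vector for $i$ at $v_{-i}$. Then $F(te_y,v_{-i})=y$ if $t>p(y)$, and $F(te_y,v_{-i})\neq y$ if $0\le t<p(y)$. In particular, $p$ is unique.
\end{lemma}

\begin{proof}
If $t>p(y)$, then $y$ is the only alternative with positive net value. If $t<p(y)$, then $y$ has negative net value, while an alternative with price zero has net value zero.
\end{proof}

Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers. Every sequence in $A$ or in $[0,\infty]$ has a limit along $\mathcal U$, and such limits preserve weak inequalities. Since $A$ is finite, we obtain the following principle.

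\begin{itemize}
\item[(L)] If $u^\ell\to u$, each $p^\ell$ is a price vector, and $y^\ell$ maximizes $u^\ell-p^\ell$, then $p=\ulim p^\ell$ is a price vector and $\ulim y^\ell$ maximizes $u-p$.
\end{itemize}

\begin{lemma}\label{lem:extend}
Every implementable $F:\V^n\to A$ has an implementable extension to $\Vc^n$ that is unanimous if $F$ is, and responsive if $F$ is.
\end{lemma}

\begin{proof}
For each $u\in\Vc$ fix a sequence $u^\ell\in\V$ converging to $u$, constant if $u\in\V$. Put $\overline F(v)=\ulim F(v_1^\ell,\dots,v_n^\ell)$. The prices of agent $i$ at $v_{-i}^\ell$ do not depend on $v_i$, so (L) shows that $\overline F$ is implementable. Unanimity is preserved because having peak $a$ is an open condition.

Let $F$ be responsive, and let $v_i\in\Vc$ have peak $a$. Choose $u\in\V$ with peak $a$ and with spread so small that $v_i-u$ has peak $a$. Take the $\varepsilon$ that responsiveness provides for $i$ and $u$. If $\|v_j\|<\varepsilon$ for all $j\neq i$, then $\overline F(u,v_{-i})=a$. The change from $u$ to $v_i$ favors $\{a\}$, so $\overline F(v)=a$.
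\end{proof}

\section{Responsive Rules}\label{app:responsive}

In this section $F:\Vc^n\to A$ is responsive and implementable.

\begin{lemma}\label{lem:two}
$F$ is unanimous. Moreover, let $a\neq b$. If some agent has peak $a$, and every agent either has peak $a$ or reports a spike at $b$, then the outcome is $a$ or $b$.
\end{lemma}

\begin{proof}
Let agent $i$ have peak $a$, and take the $\varepsilon$ that responsiveness provides for $v_i$. Scaling up a valuation with peak $a$ favors $\{a\}$. Hence the outcome is $a$ whenever each other agent either has peak $a$ or has spread below $\varepsilon$. This gives unanimity.

Now suppose that a profile as in the statement has outcome $y\notin\{a,b\}$. Replace every spike at $b$ by $(\varepsilon/2)e_y$. This favors $\{y\}$, so the outcome is still $y$, contrary to the previous paragraph.
\end{proof}

Let $\one\in\R^n$ be the vector of ones, $\one_I$ the indicator of $I\subseteq N$, and $\one_i=\one_{\{i\}}$. For $a\neq b$ and $\alpha\in\R^n$, let $\sigma_{ab}(\alpha)$ be the profile in which agent $i$ reports $\alpha_ie_a$ if $\alpha_i\geq0$, and $|\alpha_i|e_b$ otherwise. Write $F_{ab}(\alpha)=F(\sigma_{ab}(\alpha))$. By Lemma \ref{lem:two}, $F_{ab}(\alpha)\in\{a,b\}$ for $\alpha\neq0$. Define the \textbf{margin} of $a$ over $b$ by
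\[
g_{ab}(\alpha)=\sup\{r\in\R:\ \alpha-r\one\neq0 \text{ and } F_{ab}(\alpha-r\one)=a\}.
\]

\begin{lemma}\label{lem:margin}
The margins have the following properties.
\begin{itemize}
\item[\rm(i)] $\min_i\alpha_i\leq g_{ab}(\alpha)\leq\max_i\alpha_i$, and $g_{ab}(\alpha+r\one)=g_{ab}(\alpha)+r$.
\item[\rm(ii)] $g_{ab}$ is continuous. If $g_{ab}(\alpha)>0$ then $F_{ab}(\alpha)=a$, and if $g_{ab}(\alpha)<0$ then $F_{ab}(\alpha)=b$.
\item[\rm(iii)] $g_{ba}(-\alpha)=-g_{ab}(\alpha)$.
\item[\rm(iv)] $g_{ab}(\one_i)>0>g_{ab}(-\one_i)$ for every $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) follows from unanimity and the definition. In particular $g_{ab}(0)=0$.

Let $\alpha$ and $\alpha'$ be nonzero, with $\alpha'_i>\alpha_i$ for all $i$, and let $F_{ab}(\alpha)=a$. Raise the coordinates one at a time. If $\alpha$ has a negative coordinate, raise one such coordinate last. Then no intermediate vector is zero, so each outcome is $a$ or $b$. By \eqref{eq:wmon} the outcome never moves from $a$ to $b$, so $F_{ab}(\alpha')=a$.

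It follows that $g_{ab}(\alpha)>0$ implies $F_{ab}(\alpha)=a$. The implication for $g_{ab}(\alpha)<0$ is immediate from the definition. It also follows that $g_{ab}$ is weakly increasing. With (i), this makes it $1$-Lipschitz in the maximum norm. This proves (ii).

Since $F_{ba}(-\alpha+r\one)=F_{ab}(\alpha-r\one)$, statements (i) and (ii) show that $g_{ba}(-\alpha)+r$ is at most $0$ for $r<g_{ab}(\alpha)$ and at least $0$ for $r>g_{ab}(\alpha)$. This gives (iii).

Take the $\varepsilon$ that responsiveness provides for $i$ and $\frac12e_a$. Raising her spike favors $\{a\}$, so $F_{ab}(\one_i-r\one)=a$ for $0<r<\min\{\varepsilon,\frac12\}$. Thus $g_{ab}(\one_i)>0$ for all $a\ne b$, and (iii) completes (iv).
\end{proof}

The next two lemmas turn the presence of particular orders in $\D$ into inequalities between margins.

\begin{lemma}\label{lem:compare}
Let $a,x,b$ be distinct, and let some $P\in\D^a$ rank $x$ above $b$. Then $g_{xb}\leq g_{ab}$ and $g_{ba}\leq g_{bx}$.
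\end{lemma}

\begin{proof}
Let $S$ consist of $x$ and all alternatives that $P$ ranks above $x$. Thus $a\in S$ and $b\notin S$. Suppose that $g_{xb}(\alpha)>0$. Then $F_{xb}(\alpha)=x$, and $I=\{i:\alpha_i>0\}$ is nonempty.

Fix $\delta>0$. For each $i\in I$, replace $\alpha_ie_x$ by $(\alpha_i+\delta)e_S+\delta e_a\in\Vc$. This favors $S$, so by Lemma \ref{lem:two} the outcome is $a$. Next replace these reports by $(\alpha_i+3\delta)e_a$, which favors $\{a\}$. Hence $g_{ab}(\alpha+3\delta\one_I)\geq0$, and letting $\delta\to0$ gives $g_{ab}(\alpha)\geq0$.

For an arbitrary $\alpha$, apply this to $\alpha-r\one$ with any $r<g_{xb}(\alpha)$. This yields $g_{xb}\leq g_{ab}$. The second inequality follows by Lemma \ref{lem:margin}(iii).
\end{proof}

\begin{lemma}\label{lem:triangle}
Let $a,x,b$ be distinct, let $b\to x$, and let some $P\in\D^a$ rank $x$ above $b$. Let $\alpha,\beta\in\R^n$ and $\gamma=\alpha+\beta$. Suppose that $N$ is the union of
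\[
I=\{i:\alpha_i>0,\ \beta_i>0\},\quad J=\{i:\alpha_i<0,\ \beta_i<0\},\quad K=\{i:\alpha_i<0,\ \gamma_i\geq0\},
\]
with $I$ and $J$ nonempty.
\begin{itemize}
\item[\rm(i)] Assume that $\gamma$ vanishes on $K$, or that some $R\in\D^x$ ranks $a$ above $b$. If $g_{ax}(\alpha)<0$ and $g_{xb}(\beta)<0$, then $g_{ab}(\gamma)\leq0$.
\item[\rm(ii)] Assume that $\gamma$ vanishes on $K$ and that $a\to x$. If $g_{ax}(\alpha)>0$ and $g_{xb}(\beta)>0$, then $g_{ab}(\gamma)\geq0$.
\end{itemize}
\end{lemma}

\begin{proof}
We first prove (i). Let $S$ be as in the previous proof. If $\gamma$ does not vanish on $K$, let $S'$ consist of $a$ and all alternatives that $R$ ranks above $a$, so that $x\in S'$ and $b\notin S'$. Define a profile $v\in\Vc^n$ by
\[
v_i=\begin{cases}
\alpha_ie_a+\beta_ie_S & \text{if } i\in I,\\
|\beta_i|e_b+|\alpha_i|e_{\{b,x\}} & \text{if } i\in J,\\
|\alpha_i|e_x+\gamma_ie_{S'} & \text{if } i\in K,
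\end{cases}
\]
where the last term is omitted if $\gamma_i=0$. Choose $\delta>0$ smaller than the absolute value of every nonzero coordinate of $\alpha$, $\beta$ and $\gamma$. Take it also so small that $g_{ax}(\alpha+\delta\one)<0$ and $g_{xb}(\beta+\delta\one)<0$.
\medskip

\noindent\textsc{Claim 1}: $F(v)\in\{x,b\}$.

Start at $\sigma_{ax}(\alpha+\delta\one)$, where the outcome is $x$. Move the agents in $I$ to their reports in $v$. The changes $\beta_ie_S-\delta e_a$ favor $S\setminus\{a\}$, and Lemma \ref{lem:two} confines the outcome to $\{a,x\}$. So it is still $x$. Next move the agents in $K$. Their changes $\delta e_x+\gamma_ie_{S'}$ favor $\{x\}$. Last, move the agents in $J$. Their changes $|\gamma_i|e_b+\delta e_x$ favor $\{x,b\}$. This proves the claim.
\medskip

\noindent\textsc{Claim 2}: $F(v)\neq x$.

Start at $\sigma_{xb}(\beta+\delta\one)$, where the outcome is $b$. Move the agents in $J$ to their reports in $v$. The changes $\delta e_b+|\alpha_i|e_{\{b,x\}}$ favor $\{b\}$. Then move the agents in $I\cup K$. Their changes equal $-\delta$ at $x$ and are nonnegative elsewhere, so they favor $A\setminus\{x\}$. This proves the claim.
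\medskip

Thus $F(v)=b$. We now move from $v$ to $\sigma_{ab}(\gamma-\delta\one)$ in three stages. First, each agent with $\gamma_i\leq0$ switches to $(|\gamma_i|+\delta)e_b$. This favors $\{b\}$. Second, each $i\in K$ with $\gamma_i>0$ switches to $(\gamma_i-\delta)e_a$. This favors $A\setminus S'$, and Lemma \ref{lem:two} confines the outcome to $\{a,b\}$, so it is still $b$. Third, each $i\in I$ switches to $(\gamma_i-\delta)e_a$. This favors $A\setminus S$. Hence $F_{ab}(\gamma-\delta\one)\neq a$, and so $g_{ab}(\gamma)\leq\delta$. Letting $\delta\to0$ proves (i).

For (ii), apply (i) with $a$ and $b$ exchanged and with $(-\beta,-\alpha)$ in place of $(\alpha,\beta)$. This exchanges $I$ and $J$ and preserves $K$. Then use Lemma \ref{lem:margin}(iii).
\end{proof}

Let $\Lambda$ be the set of strictly positive vectors in $\R^n$ whose coordinates sum to one.

\begin{lemma}\label{lem:linear}
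Let $a\neq b$, $a\to x$ and $b\to x$. Suppose that $g_{ax}$, $g_{xb}$ and $g_{ab}$ are the same function $g$.
\begin{itemize}
\item[\rm(i)] If $n=2$, there are $\lambda,\mu\in\Lambda$ such that $g(\alpha)=\lambda\cdot\alpha$ for $\alpha_1\geq\alpha_2$, and $g(\alpha)=\mu\cdot\alpha$ for $\alpha_1\leq\alpha_2$.
\item[\rm(ii)] If $n\geq3$, there is $\lambda\in\Lambda$ such that $g(\alpha)=\lambda\cdot\alpha$ for all $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Call an open orthant of $\R^n$ \emph{mixed} if its points have coordinates of both signs.
\medskip

\noindent\textsc{Claim 1}: For each mixed orthant $\Omega$ there is $\lambda\in\Lambda$ such that $g(\alpha)$ and $\lambda\cdot\alpha$ have the same sign on $\Omega$.

Let $X=\{\alpha\in\Omega:g(\alpha)\geq0\}$ and $Y=\{\alpha\in\Omega:g(\alpha)\leq0\}$. Both sets are closed under addition. To see this, shift the two summands by $\pm\delta\one$, apply Lemma \ref{lem:triangle} with $K=\emptyset$, and let $\delta\to0$.

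Let $\alpha\in\Omega$ and let $k$ be a positive integer. If $g(\alpha)>0$, then $\alpha-\delta\one\in X$ for small $\delta>0$, so $g(k\alpha)\geq k\delta>0$. Likewise $g(\alpha)<0$ implies $g(k\alpha)<0$. If $g(\alpha)=0$, then $k\alpha\in X\cap Y$. So the sign of $g$ on $\Omega$ is invariant under positive rational scaling. As $X$ and $Y$ are relatively closed in $\Omega$, they are convex cones.

Consequently $\Omega\setminus Y$ and $\Omega\setminus X$ are disjoint open cones. Shifting one summand by a small multiple of $\one$ shows that they too are closed under addition, and hence convex. They are nonempty by Lemma \ref{lem:margin}(iv) and continuity. So there is $\lambda$ with $\lambda\cdot\alpha>0$ on the first and $\lambda\cdot\alpha<0$ on the second. A point of $\Omega$ where $g=0$ is a limit of both sets, so $\lambda\cdot\alpha=0$ there.

It remains to show that $\lambda$ is strictly positive. Let $I$ and $J$ be the sets of positive and negative coordinates of $\Omega$. By Lemma \ref{lem:margin}(iv), $\lambda\cdot\alpha>0$ at all points of $\Omega$ near $\one_i$, for $i\in I$. Similarly, $\lambda\cdot\alpha<0$ at all points of $\Omega$ near $-\one_j$, for $j\in J$. Hence $\lambda\geq0$, and $\lambda_j>0$ for some $j\in J$. If $\lambda_i=0$ for some $i\in I$, then $\lambda\cdot(\one_i-t\one_j)<0$ for all $t>0$. There would then be points of $\Omega$ arbitrarily near $\one_i$ with $\lambda\cdot\alpha<0$, a contradiction. The argument for $J$ is symmetric. Normalizing $\lambda$ proves the claim.
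\medskip

If $n=2$, let $\lambda$ belong to the orthant with signs $(+,-)$. For $\alpha_1>\alpha_2$, the vector $\alpha-(\lambda\cdot\alpha)\one$ lies in this orthant and is orthogonal to $\lambda$. So $g$ vanishes at it, which means $g(\alpha)=\lambda\cdot\alpha$. The other half-plane is symmetric, and continuity gives (i).
\medskip

\noindent\textsc{Claim 2}: Two mixed orthants that differ in the sign of exactly one coordinate have the same weight vector.

Take $R\in\D^x$. By Lemma \ref{lem:margin}(iii), exchanging the names $a$ and $b$ replaces $g(\alpha)$ by $-g(-\alpha)$ and preserves both the hypotheses and the claim. So we may assume that $R$ ranks $a$ above $b$.

Let coordinate $k$ be negative on $\Omega$ and positive on $\Omega'$, and let $\lambda$ and $\lambda'$ be their weight vectors. The other coordinates include both signs. Put $d=\one-\one_k$. Take any $\alpha\in\Omega$ with $\lambda\cdot\alpha=0$, and choose $\beta\in\Omega'$ with $\lambda'\cdot\beta=0$ and $\beta_k=-\alpha_k$. Let $\delta>0$ be small.

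Apply Lemma \ref{lem:triangle}(i), with $K=\{k\}$, to $\alpha-\delta d$ and $2\beta-\delta d$. It gives $g(\alpha+2\beta-2\delta d)\leq0$. This point lies in $\Omega'$, so letting $\delta\to0$ yields $\lambda'\cdot\alpha\leq0$.

Apply Lemma \ref{lem:triangle}(ii) to $\alpha+\delta d$ and $\beta+\delta d$. It gives $g(\alpha+\beta+2\delta d+\delta\one)\geq\delta>0$. This point also lies in $\Omega'$, so letting $\delta\to0$ yields $\lambda'\cdot\alpha\geq0$.

Thus $\lambda'$ is orthogonal to a nonempty, relatively open subset of the hyperplane $\lambda^\perp$. Hence $\lambda'=\lambda$, which proves the claim.
\medskip

Let $n\geq3$. Any nonempty proper subset of $N$ can be reduced to a singleton by deleting one element at a time, and two singletons are linked through their union, which is again proper. So all mixed orthants share one vector $\lambda$. For a dense set of $\alpha$, the vector $\alpha-(\lambda\cdot\alpha)\one$ lies in a mixed orthant, and then $g(\alpha)=\lambda\cdot\alpha$. Continuity gives (ii).
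\end{proof}

\begin{lemma}\label{lem:global}
Suppose that two distinct alternatives have a common second, and that all the margins $g_{ab}$ coincide. Then $F$ is weighted utilitarian with strictly positive weights.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:linear}, the common margin is $\lambda\cdot\alpha$ for some $\lambda\in\Lambda$. For $n=2$ this uses Lemma \ref{lem:margin}(iii), which forces $\lambda=\mu$. We show by induction on $k$ that $F(v)$ maximizes $\sum_i\lambda_iv_i$ whenever agents $k+1,\dots,n$ report spikes.

Let $k=0$, $F(v)=y$ and $a\neq y$. Every agent with $v_i(a)=0$ switches to $(v_i(y)+\delta)e_y$, which favors $\{y\}$. The new profile is $\sigma_{ya}(\alpha)$, where $\alpha_i$ is within $\delta$ of $v_i(y)-v_i(a)$. Its outcome is $y$, so $\lambda\cdot\alpha\geq0$. Letting $\delta\to0$ gives $\sum_i\lambda_iv_i(y)\geq\sum_i\lambda_iv_i(a)$.

Let $k\geq1$, and fix $v_{-k}$ in which agents $k+1,\dots,n$ report spikes. Put $z=\sum_{j\neq k}\lambda_jv_j/\lambda_k$. By the induction hypothesis, $F(te_y,v_{-k})$ maximizes $te_y+z$ for all $t\ge0$ and $y$. Lemma \ref{lem:price} then shows that agent $k$'s prices are $p(y)=\max z-z(y)$. By \eqref{eq:tax}, $F(v_k,v_{-k})$ maximizes $v_k+z$ for every $v_k\in\Vc$.
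\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Clearly (ii) implies (iii). To see that (iii) implies (i), let $\D$ be non-dictatorial. By Fact \ref{fact:ACS}(i), there is a non-dictatorial, strategy-proof voting rule $h$ for two agents. For any $n\geq2$, let $F$ apply $h$ to the orders represented by $v_1$ and $v_2$. Then $F$ is unanimous and is implemented by zero payments. Suppose that $F$ were weighted utilitarian with $\lambda_i>0$. Scaling up $v_i$ does not change the outcome, so $F$ would always select the peak of $v_i$. This is impossible for $i\leq2$ by the choice of $h$, and for $i>2$ because $F$ ignores $v_i$.

For the rest of this section $\D$ is dictatorial, and we prove (ii). By Lemma \ref{lem:extend}, it suffices to treat implementable rules on $\Vc^n$. By Fact \ref{fact:ACS}(ii), every alternative has at least two seconds.

\begin{lemma}\label{lem:respdict}
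Every responsive and implementable $F:\Vc^n\to A$ is weighted utilitarian.
\end{lemma}

\begin{proof}
There are at least $2m$ pairs $(a,x)$ with $a\to x$, so two distinct alternatives have a common second. By Lemma \ref{lem:global}, it suffices to show that all margins coincide.

Fix $\alpha\in\R^n$ and $r\in\R$. Define a two-agent voting rule as follows: for $P\in\D^a$ and $Q\in\D^b$,
\[
h(P,Q)=\begin{cases} a & \text{if } a=b \text{ or } g_{ab}(\alpha)>r,\\ b & \text{otherwise.}\end{cases}
\]
A profitable deviation by agent 1 requires distinct $a,b,x$ with $g_{ab}(\alpha)\leq r<g_{xb}(\alpha)$ and $x\mathrel{P}b$. A profitable deviation by agent 2 requires distinct $a,b,x$ with $g_{ax}(\alpha)\leq r<g_{ab}(\alpha)$ and $x\mathrel{Q}a$. Lemma \ref{lem:compare} excludes both. So $h$ is strategy-proof, and hence a dictatorship.

This means that $g_{ab}(\alpha)>r$ holds either for all pairs $(a,b)$ or for none. Since $r$ and $\alpha$ were arbitrary, the margins coincide.
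\end{proof}

It remains to remove responsiveness. Let $F$ be an implementable rule on $\Vc^n$. An alternative is \textbf{free} for $i$ at $v_{-i}$ if its price is zero. Agent $i$ is \textbf{unpriced} if all her prices lie in $\{0,\infty\}$ at every $v_{-i}$, and \textbf{priced} otherwise.

\begin{lemma}\label{lem:unpriced}
If no agent is priced, there is an agent $d$ such that $F(v)$ maximizes $v_d$ for all $v\in\Vc^n$.
\end{lemma}

\begin{proof}
An agent with a valuation in $\V$ obtains her best free alternative. So on $\V^n$ the rule depends only on the represented orders, and it defines a strategy-proof voting rule. Let $d$ be its dictator.

Fix $v_d\in\V$ with peak $a$, and let $j\neq d$. Suppose that, at some $v_{-j}$, the outcome is $a$ for all $v_j\in\V$. Then every $y\neq a$ has infinite price for $j$, since otherwise a large multiple of a valuation with peak $y$ would obtain $y$. So the outcome is $a$ for all $v_j\in\Vc$. Treating the agents $j\neq d$ in turn gives $F(v_d,v_{-d})=a$ for all $v_{-d}\in\Vc^{n-1}$.

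This holds for every peak $a$ and for arbitrarily small spreads. Hence every alternative is always free for $d$, and \eqref{eq:tax} gives the result.
\end{proof}

For an agent $i$, define
\[
F^{i,0}(v)=\ulim F(v_i/\ell,\,v_{-i})\qquad\text{and}\qquad F^{i,\infty}(v)=\ulim F(\ell v_i,\,v_{-i}).
\]
Both functions are unanimous. For each $j\neq i$, they satisfy \eqref{eq:tax} with the limit prices given by (L), and $j$ remains unpriced if she is unpriced in $F$. For large $\ell$, $F(v_i/\ell,v_{-i})$ maximizes $v_i$ over the alternatives that are free for $i$ in $F$. Similarly, for large $\ell$, $F(\ell v_i,v_{-i})$ maximizes $v_i$ over the alternatives with finite price. So both limits are implementable rules in which $i$ is unpriced.

Suppose now that some implementable rule $F$ on $\Vc^n$, with $n\geq1$, is not weighted utilitarian. Choose one with $n$ minimal and, subject to this, with the fewest priced agents. If $n=1$, unanimity and Lemma \ref{lem:price} make every alternative free, so $F$ maximizes $v_1$. Thus $n\geq2$. By Lemma \ref{lem:unpriced}, some agent is priced.

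Call a nonempty set $S\subseteq N$ \textbf{decisive} if, for every $a$, the outcome is $a$ whenever all members of $S$ have peak $a$.
\medskip

\noindent\textbf{Step 1.} \emph{No proper subset of $N$ is decisive.}

Let $S$ be proper and decisive. For each profile $w$ of the other agents, $F(\cdot,w)$ is an implementable rule with fewer agents. By minimality, it is weighted utilitarian. Choose weights $\lambda(w)\in\R^S_+$ for it that sum to one.

Let $w$ and $w'$ differ only for agent $j$, and suppose that $\lambda(w)\neq\lambda(w')$. Then there is $\alpha\in\R^S$ with $\lambda(w)\cdot\alpha>0>\lambda(w')\cdot\alpha$. For all $a\neq b$, when $S$ reports $\sigma_{ab}(\alpha)$ the outcome is $a$ at $w$ and $b$ at $w'$. By \eqref{eq:wmon}, applied to every ordered pair $(a,b)$, the vector $w_j'-w_j$ is constant.

So a nonconstant change by one agent leaves the weights unchanged. A constant change can be made through a third report, as two nonconstant changes. Hence $\lambda(w)$ does not depend on $w$. Then $F$ is weighted utilitarian, a contradiction.
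\medskip

\noindent\textbf{Step 2.} \emph{Let $i$ be priced. Then $F^{i,0}$ is weighted utilitarian. For any weight vector $\lambda$ that represents it, $\lambda_j>0$ for all $j\neq i$, and every alternative that is free for $i$ in $F$ at $v_{-i}$ maximizes $\sum_{j\neq i}\lambda_jv_j$.}

The first assertion holds by minimality, since $F^{i,0}$ has fewer priced agents. If $y$ is free, then $F^{i,0}(te_y,v_{-i})=y$ for all $t>0$. Letting $t\to0$ shows that $y$ maximizes $\sum_{j\neq i}\lambda_jv_j$.

Let $S=\{j\neq i:\lambda_j>0\}$. If $S$ were empty, we would have $F^{i,0}(e_y,v_{-i})=y$ for all $y$ and $v_{-i}$. Every alternative would then always be free for $i$, although she is priced. So $S\neq\emptyset$. When all members of $S$ have peak $a$, the only free alternative for $i$ is $a$. Hence $S\cup\{i\}$ is decisive, and Step 1 gives $S=N\setminus\{i\}$.
\medskip

\noindent\textbf{Step 3.} \emph{Exactly one agent is priced.}

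Suppose that at least two agents are priced. We show that $F$ is responsive, which contradicts Lemma \ref{lem:respdict}. Fix an agent $j$ and a valuation $v_j$ with peak $a$, and choose a priced agent $i\neq j$.

For $y\in A$, let $w^y$ be the profile of $N\setminus\{i\}$ in which $j$ reports $v_j$ and everyone else reports $\delta e_y$. By Step 2, we can choose $\delta>0$ so small that $a$ is the only free alternative for $i$ at every $w^y$. Choose $\varepsilon\in(0,\delta)$ below all her positive prices at these finitely many profiles.

Let all agents other than $j$ have spread below $\varepsilon$, and let the outcome be $y$. Let the agents outside $\{i,j\}$ switch to $\delta e_y$. This favors $\{y\}$, so $F(v_i,w^y)=y$. But $\|v_i\|<\varepsilon$, so agent $i$ chooses $a$ at $w^y$. Hence $y=a$, as required.
\medskip

\noindent\textbf{Step 4.} \emph{A single priced agent is impossible.}

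Let $i$ be the priced agent. By Lemma \ref{lem:unpriced}, $F^{i,0}$ is represented by a weight vector with only one positive coordinate. Step 2 then gives $n=2$, say with $i=2$. It also shows that when $v_1$ has peak $a$, the only free alternative for agent 2 is $a$.

Apply Lemma \ref{lem:unpriced} to $F^{2,\infty}$, obtaining an agent $d$. If $d=1$, then whenever $v_1$ has peak $a$, every other alternative has infinite price for agent 2 in $F$. Then $\{1\}$ is decisive, contrary to Step 1. So $d=2$, and all of agent 2's prices in $F$ are finite.

Fix $b\in A$. Every alternative has a second other than $b$, so $A\setminus\{b\}$ contains a cycle $a_1\to a_2\to\dots\to a_s\to a_1$ of $s\geq2$ distinct alternatives. With indices modulo $s$, choose $u_t\in\V$ ranking $a_t$ first and $a_{t+1}$ second. Let $q_t$ be agent 2's price vector at $u_t$. Choose $w\in\V$ with peak $b$ whose spread is below all the positive prices $q_t(y)$, and put
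\[
\theta_t=q_t(b)-w(b)+w(a_t)>0 .
\]
Since $w(a_1)\neq w(a_2)$, we can scale $w$ down, if necessary, so that $\theta_1\neq\theta_2$.

If agent 2 reports $w+\tau e_b$ against $u_t$, she obtains $a_t$ when $0\leq\tau<\theta_t$, and $b$ when $\tau>\theta_t$. The numbers $\theta_t$ are not all equal, so going around the cycle we find $t$ and $\tau$ with $\theta_t<\tau<\theta_{t+1}$. Against $w+\tau e_b$, agent 1 obtains $b$ by reporting $u_t$, and $a_{t+1}$ by reporting $u_{t+1}$. She is unpriced, so both alternatives are free for her. But $u_t(a_{t+1})>u_t(b)$, which violates \eqref{eq:tax}.

This contradiction proves Theorem \ref{thm:main}. \hfill$\Box$

\section{Proofs of Theorem \ref{thm:connected} and Corollary \ref{cor:taxonomy}}\label{app:connected}

The ``if'' part of Theorem \ref{thm:connected} was shown in Section \ref{sec:rules}. Conversely, let $F$ be responsive and implementable, and extend it to $\Vc^n$ by Lemma \ref{lem:extend}. The graph $G$ is connected and has at least three vertices. So some vertex has two neighbors, and it is a common second of them. By Lemma \ref{lem:global}, statement (i) holds as soon as all margins coincide.

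If $\{a,x\}$ is an edge of $G$ and $b\notin\{a,x\}$, then Lemma \ref{lem:compare}, applied in both directions, gives $g_{ab}=g_{xb}$ and $g_{ba}=g_{bx}$. Think of an ordered pair as two labeled tokens on $G$. The margin is unchanged when one token slides along an edge to a vacant vertex.
\medskip

\noindent\textbf{Case 1.} \emph{$G$ is not a line.}

Any two tokens can be brought onto an edge by sliding one along a shortest path toward the other. They can pass from an edge $\{a,x\}$ to an edge $\{x,b\}$ through the positions $(a,x),(a,b),(x,b)$. So they can reach any given edge, in one of its two orientations. It remains to reverse them on some edge.

If a vertex $x$ has three neighbors $a,b,c$, use the positions
\[
(a,x),\ (a,b),\ (x,b),\ (c,b),\ (c,x),\ (c,a),\ (x,a).
\]
Otherwise $G$ is a cycle. Let $x$ and $y$ be the neighbors of a vertex $a$. From $(a,x)$, slide the second token around the cycle to reach $(a,y)$, and continue with $(x,y),(x,a)$. Hence all margins coincide.
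\medskip

\noindent\textbf{Case 2.} \emph{$G$ is a line.}

Let $<$ order the alternatives along $G$. Sliding the tokens to the two ends shows that all $g_{ab}$ with $a<b$ equal one function $g$. For $a>b$ we then have $g_{ab}(\alpha)=-g(-\alpha)$. Lemma \ref{lem:linear} applies to any three consecutive alternatives. If $n\geq3$, then $g$ is linear and all margins coincide.

Let $n=2$, and take $\lambda$ and $\mu$ from Lemma \ref{lem:linear}(i). On the orthant $\Omega=\{\alpha:\alpha_1>0>\alpha_2\}$,
\begin{equation}\label{eq:sides}
g_{ab}(\alpha)=\lambda\cdot\alpha\ \text{ if } a<b,\qquad g_{ab}(\alpha)=\mu\cdot\alpha\ \text{ if } a>b.
\end{equation}

Suppose first that $\D$ is not single-peaked on $<$. After reversing the line if necessary, there are $a<b<x$, with $b$ and $x$ consecutive, and an order $P\in\D^a$ that ranks $x$ above $b$. Note that $b\to x$. Choose $\beta\in\Omega$ with $\mu\cdot\beta=0$, and $\alpha\in\Omega$ with $\lambda\cdot\alpha<0$. Lemma \ref{lem:compare} gives $\lambda\cdot\beta=g_{ab}(\beta)\geq g_{xb}(\beta)=0$. Lemma \ref{lem:triangle}(i), applied to $\delta\alpha$ and $\beta-\delta\one$ with $K=\emptyset$, gives $\lambda\cdot(\delta\alpha+\beta-\delta\one)\leq0$ for small $\delta>0$. Hence $\lambda\cdot\beta=0$. So $\lambda=\mu$, and again all margins coincide.

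Suppose finally that $\D$ is single-peaked on $<$. Put $\rho_{yb}=\lambda_2/\lambda_1$ if $y<b$, and $\rho_{yb}=\mu_2/\mu_1$ if $y>b$. By \eqref{eq:sides} and Lemma \ref{lem:price}, against a spike $se_b$ with $s>0$, agent 1 faces the price $\rho_{yb}s$ for each $y\neq b$. The price of $b$ is therefore zero.

Let $v_1\in\V$ have peak $a\neq b$. Every alternative that it values above $b$ lies on the same side of $b$ as $a$. So $F(v_1,se_b)=b$ if $\rho_{ab}s>v_1(a)-v_1(b)$, and $F(v_1,se_b)\neq b$ if the reverse strict inequality holds. By Lemma \ref{lem:price}, agent 2's prices at $v_1$ are those in \eqref{eq:twosided}. As shown in Section \ref{sec:rules}, her optimal choices at these prices are exactly the choices allowed by Definition \ref{def:twosided}. So $F$ is a two-sided rule. This proves Theorem \ref{thm:connected}. \hfill$\Box$
\medskip

We turn to Corollary \ref{cor:taxonomy}. If $\D$ is single-peaked on a line, an endpoint has a unique second, so $\D$ is not dictatorial. The three classes are therefore disjoint and exhaustive. In view of the two theorems, it remains only to check that a two-sided rule with non-proportional $\lambda$ and $\mu$ is not weighted utilitarian.

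Let $a<b$ and $s,t>0$. At profiles in $\V^2$ close to $(te_a,se_b)$, the rule selects $a$ if $\lambda_1t>\lambda_2s$, and $b$ if $\lambda_1t<\lambda_2s$. So any weight vector representing it is proportional to $\lambda$. Taking $a>b$ shows that it is also proportional to $\mu$, which is impossible. \hfill$\Box$

\section{Verification of the Examples}\label{app:examples}

\noindent\textbf{Example \ref{ex:onto}.}
We use Observation 1 of \citet{CZ2023}: on a path-connected domain, for each two-agent strategy-proof voting rule and each cycle in the graph of adjacent pairs, there is an agent who obtains her peak whenever both peaks lie on the cycle. Here $a$ is adjacent to $b$, and $B=\{b,c,d\}$ forms a cycle. Let $h$ be a two-agent strategy-proof voting rule, and say that agent 1 dictates on $B$.

Let $O(P)$ be the set of outcomes that agent 2 can obtain when agent 1 reports $P$. Agent 2 always receives her best element of $O(P)$. Fix an order $Q=(b\,a\cdots)$. If $P$ has peak $y\in B$, then $O(P)\cap B=\{y\}$. If moreover $y\neq b$, then $h(P,Q)=y$ shows that $a\notin O(P)$. So agent 1 can always obtain $c$ and $d$. For $P=(b\,c\cdots)$, it follows that $O(P)\subseteq\{b,c\}$, and hence $O(P)=\{b\}$. So she can always obtain $b$ as well.

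For $P=(a\,c\cdots)$ we have $a\in O(P)\subseteq\{a,c\}$, and so $h(P,Q)=a$. By strategy-proofness, $h(P',Q)=a$ for $P'=(a\,b\cdots)$, which gives $b\notin O(P')$. Since $O(P')\subseteq\{a,b\}$, we conclude that $O(P')=\{a\}$. Thus agent 1 is a dictator, and $\D$ is dictatorial by Fact \ref{fact:ACS}(i).

The allocation function is clearly onto. Fix the other agent's valuation $w$. The function maximizes $v_1+v_2+\kappa$ at all reports, unless $w$ has peak $a$ and $w(a)-w(b)<1$. In that case use the prices
\[
p(a)=1,\qquad p(b)=0,\qquad p(y)=w(b)-w(y)+2>1\ \text{ for } y\in\{c,d\}.
\]
They differ from the prices of the affine maximizer only in that the positive price of $a$ has been raised. An agent whose peak is not $a$ prefers $b$ to $a$, so this does not affect her. An agent with peak $a$ chooses between $a$ and $b$ as prescribed. So the function is implementable.

When both agents have peak $a$, it selects $a$ at the differences $(v_i(a)-v_i(b))_{i=1,2}=(1.1,0.1)$ and $(0.1,1.1)$, but $b$ at $(0.9,0.9)$. The last vector strictly exceeds the average of the first two, so no affine maximizer does this.
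\medskip

\noindent\textbf{Example \ref{ex:decisive}.}
Fix the other agent's valuation $w$. The rule maximizes $v_1+v_2+e_x$ at all reports, unless $w$ peaks at an endpoint, say $b$, and $w(b)-w(x)<1$. In that case use the prices $p(b)=p(x)=0$ and $p(a)=w(x)+1-w(a)$. An agent with peak $b$ chooses $b$. Any other agent prefers $x$ to $b$, and chooses between $a$ and $x$ as prescribed. So the rule is implementable with finite prices.

If one agent has peak $a$ and spread below $1$ while the other has peak $x$, the outcome is $x$, however small the latter's spread is. This holds in both assignments of the roles, which excludes weighted utilitarian and two-sided rules.

\end{document}
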